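\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\mC}{\mathbb{C}}
\newcommand{\mD}{\mathbb{D}}
\newcommand{\mN}{\mathbb{N}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mT}{\mathbb{T}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\sn}{\mathsf{n}}
\newcommand{\sd}{\mathsf{d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\keywords{Robust control, $\nu$-metric, normalised coprime factorisation, diffusion equation, differential transcendence}

\subjclass[2010]{Primary 93B36; Secondary 93C20, 12H05, 47B35}

\title[Differential transcendence for a diffusion equation]{Differential transcendence of the normalised coprime factors and the optimally robust controller for a diffusion equation with interior point observation}
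\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For the diffusion equation on the unit interval with Neumann boundary control and a sensor at $a\in(0,1)$, the $\nu$-metric was recently computed from elementary coprime factors. We show that the normalised factors, and the controller with the largest stability margin, satisfy no algebraic differential equation. For each of these three functions, all derivatives in the frequency and the sensor position, taken at all $a\in(0,1)$, are algebraically independent. So none of them is given by a finite formula in the frequency and $a$ built from algebraic operations, primitives and arbitrary analytic functions of one variable.
\end{abstract}

\maketitle

\section{Introduction}

\noindent The purpose of this article is to show where explicit computation must stop in the robust control of the plant
\begin{equation}\label{plant}
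p_a(s)=\frac{\cosh(a\sqrt{s})}{\sqrt{s}\,\sinh\sqrt{s}},\qquad 0<a<1.
\end{equation}
It describes a rod which is heated at one end and whose temperature is read at the point $a$.

Let $H^\infty$ be the algebra of bounded holomorphic functions on the half-plane $\mC_+=\{\re s>0\}$. A factorisation $p=n/d$ with $n,d\in H^\infty$ is {\em coprime} if $nH^\infty+dH^\infty=H^\infty$, and {\em normalised} if moreover $|n|^2+|d|^2=1$ almost everywhere on $i\mR$. A quotient $c$ of $H^\infty$ functions {\em stabilises} $p$ if
$$
H(p,c):=\frac{1}{1-pc}\begin{bmatrix}-pc&p\\-c&1\end{bmatrix}
$$
has entries in $H^\infty$. Its {\em stability margin} is then $\mu_{p,c}:=1/\|H(p,c)\|_\infty$. In Vinnicombe's theory \cite{Vin}, this margin is compared with the size of the plant uncertainty in the $\nu$-metric, whose original definition uses normalised factors.

\medskip

\noindent {\bf Motivation.} Sasane \cite{Sas25} computed the $\nu$-distance between two plants of the form \eqref{plant}. He used a version of the metric that accepts arbitrary coprime factors \cite{Sas14}, together with the pair
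$$
n_a=\frac{\sinh(a\sqrt s)}{(1+\sqrt s)\sinh\sqrt s},\qquad
d_a=\frac{\sqrt s\,\tanh(a\sqrt s)}{1+\sqrt s},
$$
which is elementary in both $s$ and $a$. His reason for this route is that normalised factors are usually unavailable. Two improvements suggest themselves. One could try to normalise this particular pair explicitly, perhaps with the help of Gamma functions, as in many Wiener--Hopf problems. One could also complete the design procedure described in \cite{Sas25} by finding a formula for the controller that maximises the margin. We prove that both are impossible.

\medskip

\noindent {\bf Contributions.} Let $N_a,D_a$ be the normalised coprime factors of $p_a$. We show that exactly one controller $c_a$ maximises $\mu_{p_a,c}$, and that $N_a,D_a,c_a$ depend analytically on $a\in(0,1)$ (Propositions~\ref{prop_factors} and \ref{prop_controller}). With $f$ denoting any one of $N,D,c$, we then obtain:
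\begin{itemize}
\item the algebraic independence over $\mC(s)$ of all the functions $\partial_a^j\partial_s^kf_a$, where $a\in(0,1)$ and $j,k\ge0$ (Theorem~\ref{thm_main});
\item the nonexistence of a finite formula for $f_a(s)$ in terms of $s$ and $a$, even if primitives, solutions of algebraic differential equations, and {\em all} analytic functions of one variable are allowed (Corollary~\ref{cor_main});
\item the optimal lower bound $l$ for the number of special functions of $s$ that must be adjoined to express $f_a$ at $l$ sensor positions by means of algebraic differential equations (Corollary~\ref{cor_main}).
\end{itemize}
These results concern exact finite formulas. Definite integrals and elementary approximations remain available, as explained at the end of the article.

The closest earlier work is that of Partington and Sankaran \cite{PS}. They showed that the normalised factors of a retarded delay system cannot in general be found by solving algebraic equations over $\mC(s,e^{-s})$. For the diffusion plant we exclude a much larger class of operations, and we do so for the optimal controller too.

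In the positive direction, optimally robust controllers for rational plants with an input delay are given by explicit formulas \cite{DGS}. For heat diffusion, Callier and Winkin \cite{CW} compute spectral factors by an infinite process of extracting poles and zeroes. The reduction of the optimal margin problem to a Hankel operator is due to Glover and McFarlane \cite{GM}; see also \cite{GS}.

The model for our conclusion is H\"older's theorem on the Gamma function \cite{Hol}. The use of algebraic partial differential equations to rule out formulas goes back to Hilbert and Ostrowski \cite{Ost}. Our proof borrows two ideas from the theory of divergent series: Ramis's exponential torus (see \cite{vdPS}), and \'Ecalle's principle that the Stokes phenomenon of a solution produces solutions of the linearised equation (see \cite{MS} for this theory). The versions we need are proved below.

The article is arranged as follows:
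\begin{itemize}
\item Section~\ref{Section_2} collects facts about differential fields and about a ring of Laplace transforms.
\item Section~\ref{Section_3} constructs $N_a,D_a,c_a$, and relates their values at $s$ and $-s$.
\item Section~\ref{Section_4} deduces the independence theorem from these relations.
\end{itemize}

\section{Differential fields and Laplace transforms}
\label{Section_2}

\noindent Let $K$ be a field of characteristic zero with one or several commuting derivations. Elements of a differential extension of $K$ are {\em differentially independent} over $K$ if their derivatives of all orders $\ge0$ are algebraically independent over $K$. A single element for which this fails is {\em differentially algebraic} over $K$. We use three standard facts \cite[Chapter II]{Kol}.

\smallskip

\noindent (D1) The elements that are differentially algebraic over $K$ form a differential field. An element that is differentially algebraic over this field belongs to it.

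\noindent (D2) Elements that are differentially independent over $K$ remain so over every differentially algebraic extension of $K$.

\noindent (D3) If $l$ elements are differentially independent over $K$, and are differentially algebraic over the differential field generated by $K$ and $g_1,\dots,g_m$, then $m\ge l$.

\smallskip

For a domain $O\subset\mC$, let $\calD(O)$ be the field of meromorphic functions on $O$ that are differentially algebraic over $\mC(s)$. It contains the elementary functions that are meromorphic on $O$.

Next, let $\calL$ be the set of functions, each defined for all sufficiently large $\re z$, of the form
\begin{equation}\label{laplace}
F(z)=\text{polynomial}+\int_0^\infty e^{-zt}\varphi(t)\,dt,
\end{equation}
where $\varphi$ is holomorphic in some strip $|\im t|<\beta$ and satisfies $|\varphi(t)|\le Ce^{C|t|}$ there for some $C$. Such classes are familiar from Borel summation \cite{MS}.

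\begin{lemma}\label{lem_ring}
$\calL$ is a ring closed under differentiation. The exponentials $e^{\omega z}$, $\omega\in\mC$, are linearly independent over $\calL$.
\end{lemma}

\begin{proof}
Differentiation replaces $\varphi$ by $-t\varphi$. Multiplying the integral by $z$ gives $\varphi(0)$ plus the transform of $\varphi'$, and $\varphi'$ has exponential growth in every narrower strip. The product of two transforms is the transform of $t\int_0^1\varphi_1(ut)\varphi_2((1-u)t)\,du$, which is again holomorphic and of exponential growth in a strip. This proves the first claim.

If $F\in\calL$ is nonzero, then $F(z)\sim\gamma z^m$ as $z\to\infty$ in $|\arg z|\le\pi/4$, for some $\gamma\ne0$ and $m\in\mZ$. This is clear if the polynomial in \eqref{laplace} is nonzero. Otherwise $\varphi\not\equiv0$. If $\varphi^{(k)}(0)$ is its first nonzero derivative at $0$, then integration by parts gives $F(z)\sim\varphi^{(k)}(0)z^{-k-1}$.

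Given a nonempty finite sum $\sum F_\omega e^{\omega z}$ with nonzero $F_\omega\in\calL$, choose a ray in this sector on which the numbers $\re(\omega z)$ are distinct. One term dominates along this ray, so the sum is nonzero.
\end{proof}

Put $\calL^*:=\{z\mapsto F(-iz):F\in\calL\}$. We regard both rings as subrings of the field of functions meromorphic on some quadrant
$$
\Sigma=\{z:\re z>C,\ \im z>C\},
$$
where two functions are identified if they agree for large $C$. Let $\calE$ be the subfield generated by $\calL$ and all the exponentials, and define $\calE^*$ likewise from $\calL^*$. By Lemma~\ref{lem_ring}, for each $\tau\in\mC$ the rule
$$
\sum F_\omega(z)e^{\omega z}\longmapsto\sum F_\omega(z)e^{\omega(z+\tau)}
$$
defines an automorphism $T_\tau$ of $\calE$ fixing $\calL$. After the substitution $z\mapsto iz$, the same lemma shows that the rule also defines an automorphism $T^*_\tau$ of $\calE^*$ fixing $\calL^*$. Both commute with $d/dz$ and fix $\mC(z)$.

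The following lemma is our test for membership in $\calL$. For $\rho\in\pi(\mN+\frac12)$, let
$$
\Omega_\rho:=\{z:|z|\ge\rho,\text{ and }|z-i\pi m|\ge1\text{ for all }m\in\mZ\}.
$$

\begin{lemma}\label{lem_test}
Let $F$ be holomorphic near $\Omega_\rho$, with a finite limit $F(\infty)$ as $z\to\infty$ in $\Omega_\rho$. Let $C,\beta>0$. Suppose that whenever $\pi|m|>\rho$, there is a function $F_m$, holomorphic near the disc $|z-i\pi m|\le1$, such that $|F-F_m|\le Ce^{-\beta\pi|m|}$ on the boundary of this disc. Then $F\in\calL$.
\end{lemma}

\begin{proof}
Let $\gamma$ run through the boundary circles of $\Omega_\rho$, oriented anticlockwise. We apply Cauchy's formula with an outer circle whose radius tends to infinity in $\pi(\mN+\frac12)$. For $\re z>\rho$, this gives
$$
F(z)=F(\infty)+\sum_\gamma\frac1{2\pi i}\int_\gamma\frac{F(w)}{z-w}\,dw.
$$
Put $\varphi(t):=\sum_\gamma\frac1{2\pi i}\int_\gamma F(w)e^{wt}dw$. On the circle about $i\pi m$ we may replace $F$ by $F-F_m$. So that term has modulus at most $Ce^{|t|}e^{-\pi|m|(\beta-|\im t|)}$. Hence $\varphi$ is holomorphic and $O(e^{\rho|t|})$ for $|\im t|<\beta/2$. Termwise integration shows that its Laplace transform is $F-F(\infty)$.
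\end{proof}

\section{Control system}
\label{Section_3}

\noindent The function \eqref{plant} is the transfer function from $u$ to $y$ of
$$
w_t=w_{xx}\ \ (0<x<1),\quad w_x(0,t)=0,\quad w_x(1,t)=u(t),\quad y(t)=w(a,t).
$$
It is meromorphic in $\mC$. Expansion in the Neumann eigenfunctions gives
$$
p_a(s)=\frac1s+r_a(s),\qquad r_a(s)=2\sum_{m\ge1}\frac{(-1)^m\cos(\pi ma)}{s+\pi^2m^2}.
$$
Since $\sum m^{-2}=\pi^2/6$ and $\sum m^{-4}=\pi^4/90$, we have, for $a\in(0,1)$ and $y\in\mR$,
\begin{equation}\label{rbounds}
\|r_a\|_\infty\le\tfrac13,\qquad |\re(iy\,r_a(iy))|\le\tfrac1{45}y^2.
\end{equation}
We often omit the subscript $a$. We write
$$
f^*(s):=f(-s),\qquad \theta:=pp^*,\qquad\Theta:=1+\theta.
$$
If $f(\bar s)=\overline{f(s)}$, then $f^*=\bar f$ on $i\mR$.

We identify $\mC_+$ with the unit disc $\mD$ by $\zeta=(s-1)/(s+1)$. Then $s\mapsto-s$ becomes $\zeta\mapsto1/\zeta$, and $s=\infty$ becomes $\zeta=1$. For $k=1,2$, let $\calW^k$ be the Banach algebra of functions on the unit circle $\mT$ with
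$$
\|f\|_{\calW^k}:=\sum_{m\in\mZ}(1+|m|)^k|\widehat f(m)|<\infty,
$$
and let $\calW^k_+:=\calW^k\cap H^\infty$. Their maximal ideal spaces are $\mT$ and $\overline\mD$, respectively. The projections $\Pi_+$ and $\Pi_-$ onto the frequencies $m\ge0$ and $m<0$ are bounded on $\calW^k$.

A family indexed by $a\in(0,1)$ is called {\em analytic} in a Banach space if it extends holomorphically to a complex neighbourhood of each $a_0\in(0,1)$. For complex $a$ near $a_0$, the function $p_a$ and its $s$-derivatives decay faster than every power of $s$ in $\overline{\mC_+}$, uniformly in $a$. Also, $1/s$ is holomorphic at $\zeta=1$, and $r_a:=p_a-1/s$ is holomorphic at every finite point of $\overline{\mC_+}$. So $r_a$ is analytic in $C^3(\mT)$, and hence in $\calW^2_+$.

\begin{proposition}\label{prop_factors}
There is a normalised coprime factorisation $p_a=N_a/D_a$ with $N_a,D_a$ analytic in $\calW^2_+$. On $i\mR\setminus\{0\}$,
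\begin{equation}\label{reflD}
\Theta DD^*=1.
\end{equation}
For each $a\in(0,1)$, the normalised coprime factorisation is unique up to a constant factor of modulus $1$.
\end{proposition}

\begin{proof}
Let
$$
\sn:=\frac{1+sr}{1+s},\qquad \sd:=\frac{s}{1+s},\qquad W:=\sn\sn^*+\sd\sd^*=\Theta\,\sd\sd^*.
$$
Then $p=\sn/\sd$ and $\sn+(1-r)\sd=1$. For real $a$, \eqref{rbounds} gives
$$
W(iy)=\frac{|1+iy\,r(iy)|^2+y^2}{1+y^2}\ge\frac{43}{45}.
$$
So $\log W$ is analytic in $\calW^2$. As $W=W^*$, we can write $\log W=g+g^*$, where $g$ is $\Pi_+\log W$ with its constant term halved. Put
$$
G:=e^{-g},\qquad N:=G\sn,\qquad D:=G\sd.
$$
Then $G$ is invertible in $\calW^2_+$, and $GG^*W=1$. This gives $NN^*+DD^*=1$ and \eqref{reflD}. For real $a$ all Fourier coefficients are real, so the factorisation is normalised.

Two normalised coprime factorisations differ by an invertible element of $H^\infty$ of modulus $1$ on the boundary. Such an element is constant.
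\end{proof}

\begin{proposition}\label{prop_controller}
For each $a\in(0,1)$, exactly one stabilising controller $c_a$ maximises $\mu_{p_a,c}$. It is a quotient of two families analytic in $\calW^1_+$. The family $q_a:=-c_a/(1-p_ac_a)$ is analytic in $\calW^1_+$, the number $\lambda_a:=q_a(\infty)^2$ is positive for $a\in(0,1)$, and on $i\mR\setminus\{0\}$,
\begin{equation}\label{reflq}
(\Theta q-p^*)(\Theta q^*-p)=\lambda.
\end{equation}
\end{proposition}

\begin{proof}
{\em Step 1: Reduction to a Nehari problem.} Put $U_0:=1/G$ and $V_0:=(1-r)/G$, so that $NU_0+DV_0=1$. By the Youla parametrisation, the stabilising controllers are
$$
c=-U/V,\qquad U=U_0+DQ,\quad V=V_0-NQ,\qquad Q\in H^\infty.
$$
Here $NU+DV=1$, and $V\not\equiv0$ because $N(\infty)=0$. The matrix $H(p,c)$ is the product of the column $(N,D)$ and the row $(U,V)$. Set
$$
\phi:=D^*U_0-N^*V_0,\qquad E:=D^*U-N^*V=\phi+Q.
$$
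On $\mT$ we have $|U|^2+|V|^2=1+|E|^2$. Thus $\mu_{p,c}^{-2}=1+\|\phi+Q\|_\infty^2$.

As $\phi$ is continuous, the Hankel operator $\Gamma h:=\Pi_-(\phi h)$ on $H^2(\mD)$ is compact. Let $\sigma_1\ge\sigma_2\ge\cdots$ be its singular values. We use Nehari's theorem in the following form \cite[Chapter 1]{Pel}. The minimum of $\|\phi+Q\|_\infty$ over $Q\in H^\infty$ exists and equals $\sigma_1$. If $Q$ is a minimiser, and $h\ne0$ satisfies $\|\Gamma h\|_2=\sigma_1\|h\|_2$, then
\begin{equation}\label{nehari}
Eh=\Gamma h,\qquad |E|=\sigma_1\ \text{ almost everywhere on }\mT.
\end{equation}
In particular, $Q=-\Pi_+(\phi h)/h$ is the only minimiser.

\smallskip

\noindent {\em Step 2: The largest singular value is simple.} We have $\|G\|_\infty^2\le\frac{45}{43}$. At $s=1$ we also have $|\sn|\le\frac23$ and $\sd=\frac12$, so $|N|^2+|D|^2\le\frac{125}{172}$ there. Apply the Cauchy--Schwarz inequality to $NU+DV=1$ at this point, for the optimal $Q$. By the maximum principle, $1+\sigma_1^2\ge\frac{172}{125}$. Hence $\sigma_1>\frac35$.

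Next, let $\psi:=(s^2-1-sr)/(s+1)^2$. By \eqref{rbounds}, $|\psi-\zeta|\le\frac16$ on $\mT$. So $|\psi|\ge\frac56$ on $\mT$, and by Rouch\'e's theorem $\psi$ has exactly one zero in $\mD$, which is simple. The functions
$$
U_1:=\frac{-1}{(s+1)G\psi},\qquad V_1:=\frac{s}{(s+1)G\psi}
$$
satisfy $NU_1+DV_1=1$. With $Q_1:=U_1V_0-V_1U_0$, we get $U_1=U_0+DQ_1$ and $V_1=V_0-NQ_1$. Therefore, on $\mT$,
$$
|\phi+Q_1|=|D^*U_1-N^*V_1|=\left|\frac{G^*}{G}\cdot\frac{s^2r^*}{(1-s^2)\psi}\right|\le\frac25.
$$
If $h\in H^2$ vanishes at the zero of $\psi$, then $Q_1h\in H^2$, and so $\|\Gamma h\|_2\le\frac25\|h\|_2$. These $h$ form a subspace of codimension one. Thus $\sigma_2\le\frac25$.

\smallskip

\noindent {\em Step 3: Dependence on $a$.} The matrix $(\widehat\phi(-j-k-1))_{j,k\ge0}$ of $\Gamma$ is real and symmetric. By Step~2, it has a simple eigenvalue $\sigma=\pm\sigma_1$, and the rest of its spectrum lies in $[-\frac25,\frac25]$. An isolated simple eigenvalue and a corresponding eigenvector depend holomorphically on a holomorphic perturbation \cite[Chapter VII]{Kat}. Near a given $a_0$ we thus obtain holomorphic $\sigma_a$ and $h_a\in H^2\setminus\{0\}$ with
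$$
\Gamma h=\sigma\zeta^{-1}h^*,
$$
where $h_{a_0}$ has real coefficients. Summing along the antidiagonals shows that the matrix maps $H^2$ into $\calW^1_+$ with norm at most $\|\phi\|_{\calW^2}$. So $h_a$ is holomorphic with values in $\calW^1_+$.

Suppose that $h=h_{a_0}$ vanishes at some $\zeta_0\in\overline\mD$. Then both $h_1:=h/(\zeta-\zeta_0)$ and $h_2:=h/(1-\zeta_0\zeta)$ are bounded. (If $|\zeta_0|=1$, use $h\in C^1(\overline\mD)$ and $h(\bar\zeta_0)=0$.) By \eqref{nehari}, $Eh_1=\sigma\zeta^{-2}h_2^*$, which has only negative frequencies. So $\Gamma h_1=Eh_1$ has norm $\sigma_1\|h_1\|_2$. As $h_1$ is not a constant multiple of $h$, this contradicts Step~2.

Hence $h_a$ is invertible in $\calW^1_+$ for $a$ near $a_0$. It follows that $Q,U,V$ and $q=DU$ are analytic in $\calW^1_+$.

\smallskip

\noindent {\em Step 4: The relation between $q$ and $q^*$.} From $E=\sigma\zeta^{-1}h^*/h$ we get $EE^*=\sigma^2$, and $E=\sigma$ at $s=\infty$. Substituting $V=(1-NU)/D$ gives $E=(U-N^*)/D$. So by \eqref{reflD},
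$$
ED/D^*=\Theta q-p^*.
$$
Letting $s\to\infty$ on $i\mR$ yields $q(\infty)=\sigma$. Multiplying the last identity by its reflection yields \eqref{reflq}.
\end{proof}

\noindent By the identity theorem, \eqref{reflD} and \eqref{reflq} also hold for complex $a$ near $(0,1)$.

\section{Differential independence}
\label{Section_4}

\noindent We now use the variable $z$ with $s=z^2$, so that
$$
p=\frac{\cosh(az)}{z\sinh z},\qquad p^*=-\frac{\cos(az)}{z\sin z}.
$$
The factors and the controller will be treated together. For $\re z^2\ge0$ we define an even function $F(z,a)$, along with two affine polynomials $A,B$ in an indeterminate $Y$.

\smallskip

\noindent {\em Case I (the factors).} Put $F:=D$, $\lambda:=1$, $\delta:=1$, and
$$
A(Y):=\Theta Y,\qquad B(Y):=-1.
$$
{\em Case II (the controller).} With $\lambda$ as in Proposition~\ref{prop_controller}, put $\delta:=2$ and
\begin{align*}
F&:=p+\lambda/q=(1+\lambda)p-\lambda/c,\\
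A(Y)&:=(\lambda-\theta)Y+(1+\lambda)\theta p,\\
B(Y)&:=(1+\lambda)\theta p^*Y+\lambda\theta-(\lambda\Theta+\theta)^2.
\end{align*}

\noindent Write $F^*(z,a)=F(-iz,a)$. In both cases, for large $z$ with $\re z^2=0$,
\begin{equation}\label{refl}
A(F)F^*+B(F)=0.
\end{equation}
In Case~I this is \eqref{reflD}. In Case~II, substituting $q=\lambda/(F-p)$ in \eqref{reflq} gives
$$
(\lambda\Theta+\theta-p^*F)(\lambda\Theta+\theta-pF^*)=\lambda(F-p)(F^*-p^*),
$$
which expands to \eqref{refl}. Moreover, in both cases,
\begin{equation}\label{det}
A\,\partial_YB-B\,\partial_YA=\lambda^3\Theta^\delta.
\end{equation}
In Case~II this is the polynomial identity
$$
(1+\lambda)^2\theta^3+(\lambda-\theta)\big((\lambda+(1+\lambda)\theta)^2-\lambda\theta\big)=\lambda^3(1+\theta)^2.
$$
So $M(Y):=-B(Y)/A(Y)$ is a M\"obius transformation, and \eqref{refl} says that $F^*=M(F)$.

\begin{proposition}\label{prop_L}
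For all $a_0\in(0,1)$ and $j\ge0$, the function $\partial_a^jF(\cdot,a_0)$ continues to an element of $\calL$. Consequently $\partial_a^jF^*(\cdot,a_0)\in\calL^*$. For $a$ near $a_0$, the relation \eqref{refl} holds on a quadrant $\Sigma$.
\end{proposition}

\begin{proof}
All estimates below are uniform for complex $a$ with $|a-a_0|\le\epsilon$, where $\epsilon\le(1-a_0)/20$ is sufficiently small. For large $z$ with $\re z^2\ge0$, the function $F$ is continuous, and holomorphic in the interior. It tends to a limit $F(\infty)$ with $F(\infty)^2=\lambda\neq0$. The same holds for $F^*$ in $\re z^2\le0$.

Let $\Lambda$ be the set of large $z$ with $\re z^2\le0$ whose distance from $i\pi\mZ$ is at least $\frac12$. On $\Lambda$ we have $|\im z|\ge|z|/\sqrt2$, and
$$
|\sinh z|\ge C^{-1}e^{|\re z|},\qquad|\sin z|\ge C^{-1}e^{|\im z|}.
$$
Hence
$$
p=O(e^{\epsilon|z|}),\qquad p^*=O\big(e^{(\epsilon-(1-a_0)/\sqrt2)|z|}\big).
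$$
So $\theta$, $\theta p$ and $\theta p^*$ are all $O(e^{-\beta|z|})$, where $\beta:=(1-a_0)/2$. We define $F$ on $\Lambda$ by solving \eqref{refl}. This gives
\begin{equation}\label{small}
F=\frac{\lambda^2+O(e^{-\beta|z|})}{\lambda F^*+O(e^{-\beta|z|})}=\frac{\lambda}{F^*}+O(e^{-\beta|z|}).
\end{equation}
The two definitions of $F$ agree where $\re z^2=0$. By Morera's theorem, $F$ is therefore holomorphic near $\Omega_\rho$ for some large $\rho$. It is also holomorphic in $a$, and it tends to $F(\infty)$ in $\Omega_\rho$.

The function $\lambda/F^*$ is holomorphic near each whole disc $|z-i\pi m|\le1$ with $\pi|m|>\rho$. By \eqref{small} and Cauchy's estimates in $a$, Lemma~\ref{lem_test} applies to $\partial_a^jF(\cdot,a_0)$, with $F_m=\partial_a^j(\lambda/F^*)|_{a=a_0}$. Finally, \eqref{refl} extends from $\Lambda\cap\Sigma$ to $\Sigma$ by the identity theorem.
\end{proof}

Fix $1>a_1>\dots>a_l>0$. For $\tau\in\mC$ and $a$ near $a_i$, put
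$$
p_\tau:=\frac{\cosh(az+a_i\tau)}{z\sinh(z+\tau)},\qquad
p^*_\tau:=-\frac{\cos(az+a_i\tau)}{z\sin(z+\tau)}.
$$
Here the subscript denotes the shift, and the star is only a label. Let $\theta_\tau,\Theta_\tau,A_\tau,B_\tau,M_\tau$ be obtained by replacing $p,p^*$ with $p_\tau,p^*_\tau$. A dot will denote $\partial_\tau$. Define
\begin{equation}\label{defv}
v:=\frac{b}{\Theta_\tau^{\delta}},\qquad\text{where }\ 
b:=\frac{\dot A_\tau(F)B_\tau(F)-A_\tau(F)\dot B_\tau(F)}{\lambda^3}.
\end{equation}
Fix a quadrant $\Sigma$ on which $F$ and $F^*$ are holomorphic for $a$ near each $a_i$. Call $(z,\tau)\in\Sigma\times\mC$ {\em regular} if $\sinh(z+\tau)\sin(z+\tau)\ne0$ and $\Theta_\tau(z,a_i)\ne0$ for all $i$. For fixed $z$, the remaining $\tau$ form a discrete set, since $\Theta_\tau\to1$ along the ray $\arg\tau=\pi/4$.

The next result turns a nonlinear equation for $F$ into a linear equation for $v$ whose coefficients do not depend on $\tau$.

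\begin{proposition}\label{prop_linear}
Suppose that the functions $\partial_a^j\partial_z^kF(\cdot,a_i)$, where $1\le i\le l$ and $j,k\ge0$, are algebraically dependent over $\mC(z)$. Then there are finitely many holomorphic functions $\ell_{ijk}$ on $\Sigma$, not all zero, such that
\begin{equation}\label{linear}
\sum_{i,j,k}\ell_{ijk}(z)\,(\partial_a^j\partial_z^kv)(z,a_i,\tau)=0
\end{equation}
for every regular $(z,\tau)$.
\end{proposition}

\begin{proof}
For a polynomial $\Phi$ in $z$ and indeterminates $Y_{ijk}$, and a function $X(z,a)$, write $\Phi[X]$ for the result of substituting $Y_{ijk}=\partial_a^j\partial_z^kX(z,a_i)$. Choose $\Phi\ne0$ with $\Phi[F]=0$, of least total degree in the $Y_{ijk}$. By minimality, the functions $\ell_{ijk}:=(\partial\Phi/\partial Y_{ijk})[F]$ are not all zero.

The expression $\Phi[X]$ depends only on the Taylor series of $X$ in $a-a_i$, $1\le i\le l$. We let $T_\tau$ and $T_\tau^*$ act coefficientwise on such series, regarded as formal power series over $\calE$ and $\calE^*$, respectively. These actions commute with $X\mapsto\Phi[X]$ and preserve invertibility.

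Let $\eta\in\mC$. The Taylor coefficients of $p_\eta$ and $p^*_\eta$ are rational in $z$ and exponentials. Both $T_\tau$ and $T^*_\tau$ send these two series to $p_{\tau+\eta}$ and $p^*_{\tau+\eta}$, and both fix $\lambda$. By Proposition~\ref{prop_L}, $T_\tau$ fixes $F$, and $T_\tau^*$ fixes $F^*$.

By \eqref{refl} and \eqref{det}, we have
$$
F=M_0^{-1}(F^*),\qquad F^*=M_0(F),
$$
and the denominators in these expressions have nonzero constant terms. Apply $T^*_\eta$ to $\Phi[M_0^{-1}(F^*)]=0$. This gives $\Phi[M_\eta^{-1}(F^*)]=0$, that is, $\Phi[M_\eta^{-1}M_0(F)]=0$. Now apply $T_\tau$ to get
\begin{equation}\label{family}
\Phi[M_{\tau+\eta}^{-1}M_\tau(F)]=0\qquad\text{for all }\tau,\eta\in\mC.
\end{equation}
For fixed $\tau,\eta$, the left-hand side is meromorphic on all of $\Sigma$, so the identity holds there.

Let $(z_0,\tau)$ be regular. By \eqref{det}, the function $X_\eta:=M_{\tau+\eta}^{-1}M_\tau(F)$ is holomorphic in $(z,a,\eta)$ near each point $(z_0,a_i,0)$, and $X_0=F$. Differentiating $M_{\tau+\eta}(X_\eta)=M_\tau(F)$ in $\eta$ and using \eqref{det}, we find that $\partial_\eta X_\eta|_{\eta=0}=v$. So \eqref{linear} is the derivative of \eqref{family} at $\eta=0$.
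\end{proof}

\begin{theorem}\label{thm_main}
Let $f$ be any one of $N,D,c$, and let $O\subset\mC_+$ be a domain. Then the functions
$$
\partial_a^j\partial_s^kf_a\qquad(a\in(0,1),\ j\ge0,\ k\ge0)
$$
are algebraically independent over $\calD(O)$, and in particular over $\mC(s)$.
\end{theorem}

\begin{proof}
In Steps 1--3 we show that \eqref{linear} is incompatible with the poles of $v$. Suppose that it holds. After discarding the positions $a_i$ for which all $\ell_{ijk}$ vanish, we may assume that some $\ell_{1jk}$ is nonzero. Let $n$ be the largest value of $j+k$ for which this happens. Choose $z_0\in\Sigma$ such that $F(z_0,a_1)\ne0$ and such that the polynomial
$$
S(\xi):=\sum_{j+k=n}\ell_{1jk}(z_0)\,\xi^j
$$
is nonzero.

\smallskip

\noindent {\em Step 1: A sequence of zeroes of $\Theta_\tau$.} With $w=z_0+\tau$, consider the equation
$$
\sin w=\frac{\cosh(a_1w)\cos(a_1w)}{z_0^2\sinh w}.
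$$
On the disc $|w-\pi m|\le1$, the right-hand side is $O(e^{-(1-a_1)\pi m})$ as $m\to+\infty$. By Rouch\'e's theorem there is a solution $w_m=\pi m+o(1)$.

From now on, let $m\to+\infty$ along a sequence for which $\sin(\pi a_1m)\to0$. Such a sequence exists for every real $a_1$, by Dirichlet's approximation theorem. Then $|\cos(a_1w_m)|\to1$ and $\tan(a_1w_m)\to0$. So $\sin w_m\ne0$ for large $m$, and $\cot w_m\to\infty$.

Put $\tau_m:=w_m-z_0$. At the points $(z_0,a_1,\tau_m)$ we have $\theta_\tau=-1$ and $p_\tau\to0$. Furthermore,
\begin{align*}
\dot p_\tau/p_\tau&=a_1\tanh(a_1w_m)-\coth w_m\longrightarrow a_1-1,\\
\dot p^*_\tau/p^*_\tau&=-a_1\tan(a_1w_m)-\cot w_m\longrightarrow\infty,\\
\dot\Theta_\tau&=-\dot p_\tau/p_\tau-\dot p^*_\tau/p^*_\tau\longrightarrow\infty,\\
\partial_z\Theta_\tau&=\dot\Theta_\tau+2/z_0\longrightarrow\infty,\\
\partial_a\Theta_\tau&=z_0\big(\tan(a_1w_m)-\tanh(a_1w_m)\big)\longrightarrow-z_0.
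\end{align*}
So the values $\xi_m$ of $\partial_a\Theta_\tau/\partial_z\Theta_\tau$ at these points are nonzero for large $m$, and tend to $0$. On the other hand, for $i>1$ we have $a_i<a_1$, and so
\begin{equation}\label{others}
\theta_{\tau_m}(z_0,a_i)=-\frac{\cosh(a_iw_m)\cos(a_iw_m)}{\cosh(a_1w_m)\cos(a_1w_m)}\longrightarrow0.
\end{equation}

\smallskip

\noindent {\em Step 2: These zeroes are poles of $v$.} The function $b$ in \eqref{defv} is holomorphic near $(z_0,a_1,\tau_m)$. We claim that it is nonzero at this point for large $m$. We drop the subscript $\tau$.

In Case~I we have $b=-F\dot\Theta$, and the claim follows from Step~1.

In Case~II, at a point where $\theta=pp^*=-1$, we have
\begin{align*}
A(F)&=(1+\lambda)(F-p),\qquad B(F)=-p^*A(F),\\
\dot A(F)&=-\dot\theta F+(1+\lambda)(\dot\theta p-\dot p),\\
\dot B(F)&=(1+\lambda)(\dot\theta p^*-\dot p^*)F+(2+3\lambda)\dot\theta.
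\end{align*}
Using $\dot\theta=p^*\dot p+p\dot p^*$, we obtain
$$
p^*\dot A(F)+\dot B(F)=(F-p)\big(\lambda\dot\theta p^*-(1+\lambda)\dot p^*\big).
$$
Therefore
$$
b=\frac{1+\lambda}{\lambda^3}\,p^*(F-p)^2\Big(\lambda\frac{\dot p}{p}+(1+2\lambda)\frac{\dot p^*}{p^*}\Big).
$$
Here $\lambda>0$ and $p^*\ne0$. By Step~1, $F-p\to F(z_0,a_1)\ne0$, and the last factor tends to infinity. This proves the claim.

\smallskip

\noindent {\em Step 3: The contradiction.} Fix a large $m$. Put $z=z_0$ in \eqref{linear}, multiply by $\Theta_\tau(z_0,a_1)^{\delta+n}$, and let $\tau\to\tau_m$ through regular values. By \eqref{others}, $v$ is holomorphic near $(z_0,a_i,\tau_m)$ for $i>1$, so those terms tend to $0$. So do the terms with $i=1$ and $j+k<n$. In the remaining terms, a nonzero limit can arise only when each of the $n$ derivatives falls on a power of $\Theta_\tau$. Thus, at $(z_0,a_1,\tau_m)$,
$$
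0=(-1)^n\frac{(\delta+n-1)!}{(\delta-1)!}\;b\sum_{j+k=n}\ell_{1jk}(z_0)(\partial_a\Theta_\tau)^j(\partial_z\Theta_\tau)^k.
$$
By Step~2, it follows that $S(\xi_m)=0$. But the $\xi_m$ take infinitely many values, and $S$ is a nonzero polynomial. This is a contradiction.

By Proposition~\ref{prop_linear}, the functions $\partial_a^j\partial_z^kF(\cdot,a_i)$ are therefore algebraically independent over $\mC(z)$.

\smallskip

\noindent {\em Step 4: Return to $N,D,c$.} By analytic continuation, this independence also holds on the image of $O$ under $s\mapsto z=\sqrt s$. As $\partial_z=2z\partial_s$, a function is differentially algebraic in $z$ exactly when it is so in $s$. By (D2), the independence holds over $\calD(O)$.

In Case~I we have $D=F$ and $N=pF$. In Case~II we have $c=\lambda/((1+\lambda)p-F)$. Each of these relations can be solved rationally for $F$. Moreover, $z$ and all partial derivatives of $p$ and $\lambda$ at $a=a_i$ belong to $\calD(O)$. So for every $n$, the derivatives of $f$ of total order at most $n$ at $a_1,\dots,a_l$ generate the same field over $\calD(O)$ as the corresponding derivatives of $F$. The two lists have the same length, and the second is algebraically independent. Hence so is the first. As $n$ and $a_1,\dots,a_l$ were arbitrary, the theorem follows.
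\end{proof}

\noindent {\bf Closed formulas.} Call a meromorphic function $g(s,a)$ on a polydisc a {\em closed formula} if there is a finite list of meromorphic functions on the polydisc which begins with $s,a$, ends with $g$, and in which every further entry is one of the following:
\begin{enumerate}
\item[(i)] an algebraic function, with complex coefficients, of earlier entries;
\item[(ii)] an arbitrary holomorphic function of one variable, composed with an earlier entry;
\item[(iii)] a derivative or a primitive of an earlier entry, with respect to $s$ or $a$;
\item[(iv)] a solution of a nontrivial algebraic ordinary or partial differential equation whose coefficients are earlier entries.
\end{enumerate}
This class contains the factors $n_a,d_a$ of \cite{Sas25}. It also admits, locally, the Gamma and zeta functions with arguments depending on both $s$ and $a$, and Bessel functions of $s$ whose order depends on $a$.

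\begin{corollary}\label{cor_main}
Let $f$ be any one of $N,D,c$.
\begin{enumerate}
\item For no $a\in(0,1)$ is $f_a$ differentially algebraic over $\mC(s)$. Thus no coprime factorisation of $p_a$ with differentially algebraic factors is normalised, and every differentially algebraic stabilising controller $c$ has $\mu_{p_a,c}<\mu_{p_a,c_a}$.
\item No closed formula agrees with $f_a(s)$ on a nonempty open subset of $\mC_+\times(0,1)$.
\item Let $a_1,\dots,a_l\in(0,1)$ be distinct, and let $g_1,\dots,g_m$ be meromorphic on a domain in $\mC_+$. If every $f_{a_i}$ is differentially algebraic over the differential field generated by $\mC(s)$ and $g_1,\dots,g_m$, then $m\ge l$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (1) follows from Theorem~\ref{thm_main} and the uniqueness statements in Section~\ref{Section_3}. Part (3) follows from the theorem and (D3).

For (2), we use the two derivations $\partial_s,\partial_a$. Each entry of the list is differentially algebraic over the differential field generated by $\mC$ and the earlier entries. Only (ii) needs comment. If $g_2$ is a function of a nonconstant entry $g_1$, then
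$$
(\partial_sg_1)\partial_ag_2-(\partial_ag_1)\partial_sg_2=0
$$
is a nontrivial equation for $g_2$. If $g_1$ is constant, then so is $g_2$.

By (D1), every closed formula thus satisfies a nontrivial algebraic partial differential equation with constant coefficients. If it agreed with $f$ on an open set, then fixing a real $a$ in this equation would contradict Theorem~\ref{thm_main}.
\end{proof}

Part (2) does not depend on the choice of the unimodular constants in Proposition~\ref{prop_factors}. Indeed, if $\gamma(a)f_a(s)$ is a closed formula with $|\gamma|=1$, then $\gamma$ is analytic on some interval, and we may divide by it using (i) and (ii).

\medskip

\noindent {\bf Sharpness.} The bound in (3) is attained by taking $g_i=f_{a_i}$.

In (2), one cannot admit definite integrals over a third variable. The outer function $G$ has modulus $W^{-1/2}$ on $i\mR$, and so
$$
D_a(s)=\frac{s}{1+s}\exp\Big(-\frac1\pi\int_0^\infty\frac{s}{s^2+y^2}\log\frac{y^2\big(1+p_a(iy)p_a(-iy)\big)}{1+y^2}\,dy\Big).
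$$

Finally, in (1) the obstruction disappears as soon as any positive error is allowed. Fix $a\in(0,1)$. Polynomials in $\zeta$ are dense in $\calW^1_+$. If $\widetilde G$ is such a polynomial close to $G$, then $\widetilde G\sn$ and $\widetilde G\sd$ are elementary coprime factors of $p_a$, and $|\widetilde G\sn|^2+|\widetilde G\sd|^2$ is uniformly as close to $1$ on $i\mR$ as we wish. Similarly, let $Q$ be the optimal Youla parameter, and let $\widetilde Q$ be a polynomial in $\zeta$ close to $G^2Q$. The elementary controller
$$
-\frac{1+\sd\widetilde Q}{1-r-\sn\widetilde Q}
$$
has Youla parameter $\widetilde Q/G^2$, so its margin is close to $\mu_{p_a,c_a}$. Thus the supremum of the margin over elementary controllers equals the optimal margin, and by Corollary~\ref{cor_main} it is not attained.

\end{document}
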